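# A Smooth Memory-Regret Trade-Off for Multi-Pass Streaming Bandits with Perturbed Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the streaming version of the stochastic $K$-armed bandit problem, an algorithm makes $B$ passes over the arms, stores at most $M$ of them, and may play only stored arms. Agarwal, Khanna and Patil discovered that memory is nearly worthless here: the worst-case regret over $T$ trials is essentially the same for $M=O(1)$ and for $M=o(K)$. Their hard instances consist almost entirely of exactly tied arms.

We ask whether this sharp threshold survives when the adversary's means are perturbed by independent noise. For uniform noise of constant width it does not. We show that for every $3\le M\le K$ the optimal regret is
$$\widetilde\Theta\Big(K\cdot\min\big\{(K/M)^{1/B},\ (T/K)^{1/(B+1)}\big\}\Big),$$
so memory trades against regret at a polynomial rate. More generally, we prove matching bounds for every noise width and for a family of noise shapes. They show that the threshold returns when the noise has thin edges. Under uniform noise, $B$ passes with three stored arms also do as well as $2B+1$ batches with unlimited memory, although a pass is worth only one batch in the worst case.

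## 1 Introduction

A stochastic bandit algorithm plays one of $K$ arms in each of $T$ trials, and its regret is the mean reward it loses relative to the best arm. In the streaming model the arms arrive one at a time, and only the $M$ arms currently stored can be played. An arm that is dropped is unavailable until the next of $B$ passes.

Agarwal, Khanna and Patil [1] proved that the worst-case regret in this model grows as $T^{\alpha}$, where $\alpha=2^B/(2^{B+1}-1)$. Two stored arms achieve this rate, and $o(K/B^2)$ stored arms cannot improve it. Later work [13, 7] sharpened the rate to $\widetilde\Theta(K^{1-\alpha}T^\alpha)$, again with no dependence on $M$ until $M$ is close to $K$.

In the lower bound of [1], all but $B+1$ arms have mean exactly $1/2$. Nearly every arm is then a candidate for being the best, so no sublinear memory can hold the candidates. This suggests a question in the spirit of smoothed analysis [17].

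*Is memory still useless if the means chosen by the adversary are randomly perturbed?*

We answer this question with matching upper and lower bounds. For uniform noise of constant width, the answer is as follows.

*The sharp transition disappears. For $T\ge K^3$ and every $3\le M\le K$, the optimal $B$-pass regret is $\widetilde\Theta\big(K(K/M)^{1/B}\big)$. It is polylogarithmic in the horizon and polynomial in the memory.*

Our general result covers noise of any width $\sigma$ whose mass within distance $x$ of its upper edge scales as $(x/\sigma)^\beta$, where $1\le\beta\le2$. Uniform noise has $\beta=1$, and triangular noise has $\beta=2$. Letting $\sigma\to0$ recovers the worst-case rate $K^{1-\alpha}T^\alpha$. Three further conclusions follow.

1. **The edge of the noise decides whether memory helps.** For $\beta<2$ and constant $\sigma$ the trade-off is polynomial, with an explicit exponent. For $\beta=2$ the threshold is sharp again, at every noise width.
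2. **Catching up with unlimited memory can take exponentially more passes.** In the worst case, $O(\log\log T)$ passes match the full-memory regret up to polylogarithmic factors. Now take constant $\sigma$, $M=3$ and $T=K^2$. Uniform noise requires $\Omega(\log T/\log\log T)$ passes for this, while triangular noise requires one.
3. **Passes are stronger than batches.** As observed in [1], the worst-case trade-off for passes resembles that for batched bandits: $B$ passes and $B+1$ batches give the same exponent. Under uniform noise, a batched algorithm needs at least $2B+1$ batches to match $B$ passes.

Our lower bound starts from the instance in which all unperturbed means are equal. Every execution neglects some block of the stream for a long interval of time, and we hide a better arm in that block. Raising a single arm would not work, since the noise would usually bury it. We therefore raise a random set of arms. The set is large enough that one of them may come out on top, and small enough that the others cannot be detected.

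Our algorithm is lazy. During a pass it plays arms only when the memory is full, and only until one slot can be freed. It therefore estimates an arm to accuracy $\varepsilon$ only when $M$ arms are within $O(\varepsilon)$ of the best arm read so far. The main step of the analysis bounds the number of such arms, simultaneously over all prefixes of an adversarially ordered stream.

**Related Work.** Regret with bounded arm memory was studied by Liau et al. [14] and Maiti et al. [15], and the corresponding exploration problem by Assadi and Wang [2]. After [1], tight worst-case bounds were given by Wang [18] for one pass, and by Li et al. [13] and He, Ye and Zhang [7] for several passes.

The closest work beyond the worst case is by Ye, Zhang and Zhao [20]. They found that memory improves single-pass gap-dependent bounds, obtaining for example $\sqrt{T/M}\sum_i1/\Delta_i$ for $M<2K/3$, where the $\Delta_i$ are the gaps. For constant $B$ these bounds, like the gap-dependent bounds in [1, 13], carry a power of $T$. Averaging them over the noise therefore does not give our rates.

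Without memory limits, polylogarithmic regret under smooth priors goes back to Lai [12], and smoothed contextual bandits were studied in [11]. The exponent $\beta$ is standard for many-armed bandits with i.i.d. means [19, 3], where simple regret also changes behavior at $\beta=2$ [5]. Batched bandits were studied in [16, 6], under i.i.d. priors in [10], and with bounded memory in [8].

We borrow several techniques. The division of the stream into $B+1$ blocks, the per-pass caps, and the threshold carried between passes come from [1]. Comparing an execution with fixed checkpoints follows [6]. The bound on near-ties with the overall maximum is the isolation argument of [4]. Lemma A.3 is a classical estimate for non-regular location families [9].

**Organization.** Section 2 defines the model and the quantity that governs the regret. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 compares passes with batches, and Section 6 concludes.

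## 2 Problem Setting

There are $K$ arms and a known horizon $T\ge K$. Playing arm $i$ yields an independent Bernoulli reward with unknown mean $\mu_i$. The regret is $R_T=\sum_{t\le T}(\mu^*-\mu_{a_t})$, where $\mu^*=\max_i\mu_i$ and $a_t$ is the arm played in trial $t$.

The algorithm makes at most $B$ passes and stores at most $M$ arms, including the arm being read. Only stored arms can be played. Reading and dropping arms consume no trials.

Fix $\sigma\in(0,1/16]$ and $\beta\in[1,2]$, both known to the algorithm. An adversary chooses *base means* $m_i\in[\sigma,1-\sigma]$, hidden from the algorithm, and the order of each pass. The means are then drawn as
$$\mu_i=m_i+\sigma Z_i,\qquad Z_i\ \text{ i.i.d. with density }\ \tfrac\beta2(1-|z|)^{\beta-1}\ \text{ on }[-1,1].\tag{1}$$
The *smoothed regret* of an algorithm is the supremum of $\mathbb E[R_T]$ over the adversary's choices.

For $\varepsilon>0$ define the continuous nonincreasing functions
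$$\Psi_0(\varepsilon)=\min\{\varepsilon^{-2},\ \sigma^{-\beta}\varepsilon^{\beta-2}\},\qquad \Psi(\varepsilon)=\min\{\Psi_0(\varepsilon),\ \sigma^{-2}(K/M)^{2/\beta-1}\}.$$
Both equal $\varepsilon^{-2}$ for $\varepsilon\ge\sigma$. Informally, $K\Psi(\varepsilon)$ trials are needed to get through a pass while retaining an $\varepsilon$-optimal arm. Our bounds are stated in terms of
$$V=\inf_{1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_B>0}\ \max\big\{K\varepsilon_0\Psi(\varepsilon_1),\ \dots,\ K\varepsilon_{B-1}\Psi(\varepsilon_B),\ T\varepsilon_B\big\}.\tag{2}$$
Note that $V\ge K$.

**Remark 2.1.** Our lower bound uses the same order in every pass, and it allows the algorithm to remember its entire history. Our algorithm keeps $O(1)$ words per stored arm and forgets every arm it drops.

**Notation.** We write $N_i(t)$ for the number of plays of arm $i$ in the first $t$ trials. Implicit constants depend only on $\beta$ unless stated otherwise, and $\widetilde\Theta$ hides factors polynomial in $\log T$.

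The squared Hellinger distance is $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. It is convex in each argument and subadditive over products, and total variation distance is at most $H$. Three elementary calculations are deferred to Appendix A.

## 3 A Smoothed Regret Lower Bound for Multi-Pass Algorithms

**Theorem 1.** *If $1\le M\le K/(16(B+1))$, then every $B$-pass algorithm with memory $M$, possibly randomized, has smoothed regret $\Omega(V/B^9)$.*

The loss is polynomial in $B$, so the bound remains useful for a logarithmic number of passes. We have not optimized the power.

### 3.1 Proof of Theorem 1

Every pass presents the arms in the order $1,\dots,K$. Let $\mathbb P_0$ refer to the instance in which all base means equal $1/2-\sigma$. Under $\mathbb P_0$ we have $\mu_i=1/2-X_i$, where $X_i=\sigma(1-Z_i)\in[0,2\sigma]$.

Let $Q(\delta)=\Pr(X_i\le\delta)$. Then $Q(\delta)=\frac12(\delta/\sigma)^\beta$ for $\delta\le\sigma$, and $Q(\delta)=1$ for $\delta\ge2\sigma$. In particular,
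$$Q(\delta)\ge\tfrac12\delta^2\Psi_0(\delta)\qquad\text{for all }\delta>0.\tag{3}$$

Think of the rewards of each arm as written on a tape in advance. Call an event *$(i,r)$-local* if it is determined by the algorithm's coins, the means and tapes of the arms other than $i$, and the first $\lfloor r\rfloor$ rewards of arm $i$. For example, $\{N_i(t)\le r\}$ is $(i,r)$-local.

The first lemma says that neglecting nearly optimal arms is costly. It applies to all bandit algorithms, streaming or not.

**Lemma 3.1.** *Let $\mathcal A$ be a set of $n$ arms, let $t\le T$, and let $\delta\le1/8$ satisfy $nQ(\delta)\ge1$. If $\beta=2$, assume also that $\delta\ge2\sigma$. For each $i\in\mathcal A$, let $\mathcal E_i$ be an $(i,1/(2\delta^2))$-local event that implies $N_i(t)\le t/2$. If*
$$\frac1n\sum_{i\in\mathcal A}\mathbb P_0(\mathcal E_i\mid X_i\le\delta)\ge a,$$
*then the smoothed regret is $\Omega(a^6\delta t)$.*

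The second lemma says that a streaming algorithm must neglect some block of arms. Let $n=\lfloor K/(B+1)\rfloor$, so that $n\ge16M$ and $n\ge K/(2(B+1))$. For $0\le b\le B$ let
$$\mathcal A_b=\{K-(b+1)n+1,\dots,K-bn\}.$$

**Lemma 3.2.** *Fix integers $0=t_0\le t_1\le\dots\le t_{B+1}=T$. In every execution there is a $b\in\{0,\dots,B\}$ such that at most $M$ arms of $\mathcal A_b$ are played in trials $t_b+1,\dots,t_{b+1}$.*

We now deduce the theorem from these two lemmas.

**Choice of scales.** By Lemma A.1 there is a sequence $1=\varepsilon_0\ge\dots\ge\varepsilon_B>0$ for which every term in (2) is at least $V/2$. Put $\theta=64(B+1)^2M/K$ and
$$\delta_{\min}=\begin{cases}\sigma\theta^{1/\beta}&\text{if }\beta<2\text{ and }\theta\le1,\\ 2\sigma&\text{otherwise,}\end{cases}\qquad\quad \delta_b=\max\{\varepsilon_b/8,\ \delta_{\min}\}\le\tfrac18 .$$
In the first case $Q(\delta_b)\ge\theta/2$, and in the second $Q(\delta_b)=1$. Hence
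$$Q(\delta_b)=1\quad\text{or}\quad nQ(\delta_b)\ge16(B+1)M.\tag{4}$$
Either way, $nQ(\delta_b)\ge16M$. We also have
$$\Psi_0(\delta_b)\ge\frac{\Psi(\varepsilon_b)}{256(B+1)^2}.\tag{5}$$
To check (5), recall that $0\le2/\beta-1\le1$ and consider the three possible values of $\delta_b$.

- If $\delta_b=\varepsilon_b/8$, it follows from monotonicity.
- If $\delta_b=\sigma\theta^{1/\beta}$, then $\Psi_0(\delta_b)=\sigma^{-2}\theta^{1-2/\beta}$, while $\Psi\le\sigma^{-2}(K/M)^{2/\beta-1}$.
- If $\delta_b=\delta_{\min}=2\sigma$, then $\Psi_0(\delta_b)=\sigma^{-2}/4$. Also $(K/M)^{2/\beta-1}\le64(B+1)^2$, because $\beta=2$ or $\theta>1$.

Set $t_0=0$, $t_{B+1}=T$, and $t_b=\min\{T,\lceil n\Psi_0(\delta_b)/64\rceil\}$ for $1\le b\le B$. These times are nondecreasing. Since $\Psi_0(\delta_b)\ge64$, inequalities (3) and (5) give, for all $0\le b\le B$,
$$t_b\le\frac{nQ(\delta_b)}{16\,\delta_b^2}\qquad\text{and}\qquad\delta_b\,t_{b+1}=\Omega(V/B^3).\tag{6}$$

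**Finding neglected arms.** Fix an index $b$ for which the conclusion of Lemma 3.2 holds with $\mathbb P_0$-probability at least $1/(B+1)$. Write $Q=Q(\delta_b)$, and let $\mathcal S=\{i\in\mathcal A_b:X_i\le\delta_b\}$. By Chebyshev's inequality and (4),
$$\mathbb P_0(|\mathcal S|<nQ/2)\le\frac{4(1-Q)}{nQ}\le\frac1{4(B+1)}.$$

Let $r=8t_b/(nQ)$ and $\mathcal E_i=\{N_i(t_{b+1})\le r\}$. We have $r\le1/(2\delta_b^2)$ by (6), and $r\le t_{b+1}/2$ because $nQ\ge16$.

At most $nQ/8$ arms have $N_i(t_b)>r$. With probability at least $1/(2(B+1))$, we have $|\mathcal S|\ge nQ/2$ and at most $M\le nQ/16$ arms of $\mathcal A_b$ are played in trials $t_b+1,\dots,t_{b+1}$. In that case $\mathcal E_i$ holds for at least $nQ/4$ arms of $\mathcal S$. Therefore
$$\sum_{i\in\mathcal A_b}\mathbb P_0(\mathcal E_i,\ X_i\le\delta_b)\ge\frac{nQ}{8(B+1)}.$$
Lemma 3.1 applies with $a=1/(8(B+1))$ and $t=t_{b+1}$. Together with (6), it gives smoothed regret $\Omega(V/B^9)$. $\square$

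### 3.2 Proof of Lemma 3.1

We first record the effect of changing one mean.

**Claim 3.3.** *Let $\mathcal E$ be $(i,1/(2\delta^2))$-local. Let $\pi(v)$ be its probability when $\mu_i=v$ and the other arms are distributed as under $\mathbb P_0$. If $v,v'\in[1/4,3/4]$ and $|v-v'|\le2\delta$, then $\pi(v')\ge e^{-11}\pi(v)^2$.*

*Proof.* Apply the Cauchy–Schwarz inequality to the likelihood ratio of the first $\lfloor1/(2\delta^2)\rfloor$ rewards of arm $i$. This gives
$$\pi(v)^2\le\pi(v')\Big(1+\frac{(v-v')^2}{v'(1-v')}\Big)^{1/(2\delta^2)}\le e^{32/3}\,\pi(v').\qquad\square$$

To *raise* an arm means to add $2\delta$ to its base mean. All means then remain in $[3/8,3/4]$. Let $a_i'$ be the probability of $\mathcal E_i$ given $X_i\le\delta$, when only arm $i$ is raised. Claim 3.3 and Jensen's inequality give
$$\frac1n\sum_{i\in\mathcal A}a_i'\ge e^{-11}a^2=:2\kappa.$$

Let $\nu$ and $\nu'$ be the laws of the mean of an unraised and a raised arm, and write $Q=Q(\delta)$. By Lemma A.3, $H^2(\nu,\nu')\le CQ$ for a constant $C\ge1$. Now raise each arm of $\mathcal A$ independently with probability
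$$p=\frac{\kappa^2}{CnQ}\le1.$$

Let $\mathcal D_i$ be the event that arm $i$ is raised, $X_i\le\delta$, all other means are at most $1/2$, and $\mathcal E_i$ holds. The first two conditions have probability $pQ$. Given them, the other means in $\mathcal A$ are independent with law $(1-p)\nu+p\nu'$.

By convexity and subadditivity of $H^2$, the joint law of these other means is within total variation distance $\sqrt{npCQ}=\kappa$ of their law under $\mathbb P_0$. Under $\mathbb P_0$ they are always at most $1/2$. Hence
$$\Pr(\mathcal D_i)\ge pQ\,(a_i'-\kappa).$$

On $\mathcal D_i$, arm $i$ has mean at least $1/2+\delta$ and is the only arm with mean above $1/2$. So the events $\mathcal D_i$ are disjoint, and each forces regret at least $\delta t/2$. Their total probability is at least $npQ\kappa=\kappa^3/C=\Omega(a^6)$. Some fixed set of raised arms therefore gives expected regret $\Omega(a^6\delta t)$. $\square$

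### 3.3 Proof of Lemma 3.2

Concatenate the passes into one sequence of length $BK$. Let $x(t)$ be the position reached when trial $t$ is played, with $x(0)=0$.

Take the smallest $b\ge0$ such that $x(t_{b+1})\le(b+1)(K-n)$. It exists because $(B+1)(K-n)\ge BK$. By minimality, $x(t_b)\ge b(K-n)$.

Modulo $K$, the positions $b(K-n)+1,\dots,(b+1)(K-n)$ are exactly the arms outside $\mathcal A_b$. So no arm of $\mathcal A_b$ is read between trials $t_b$ and $t_{b+1}$. Only those already stored can be played, and there are at most $M$ of them. $\square$

## 4 A Lazy Multi-Pass Algorithm

The upper bound holds for a wider class of inputs than (1).

**Definition 1.** A random mean $\mu\in[0,1]$ with tail function $G(y)=\Pr(\mu>y)$ is *$(\sigma,\beta)$-smooth* if $G^{1/\beta}$ is $(1/\sigma)$-Lipschitz on $\mathbb R$.

A smooth mean has density at most $2/\sigma$. For $\beta=1$, the definition says exactly that the density is at most $1/\sigma$.

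The means in (1) are smooth. Indeed, let $G$ be the tail function of $Z_i$. On $[0,1]$ we have $G^{1/\beta}(z)=2^{-1/\beta}(1-z)$. On $[-1,0]$ we have $G\ge1/2$ and $|G'|\le\beta/2$, so $|(G^{1/\beta})'|\le1$.

**Theorem 2.** *Let $3\le M\le K$. Suppose the means are independent and $(\sigma,\beta)$-smooth, and the order of each pass is fixed before they are drawn. There is a $B$-pass algorithm with memory $M$ such that*
$$\mathbb E[R_T]=O(BV\log^5T).$$
*This holds for arbitrary reward distributions on $[0,1]$, and the algorithm does not need to know the laws of the means.*

Evaluating $V$ gives the trade-offs described in the introduction.

**Corollary 3.** *Let $3\le M\le K\le T$ and $1\le B\le\log T$.*

*(i) If $\sigma$ is a constant and $1\le\beta<2$, the optimal smoothed regret is*
$$\widetilde\Theta\Big(K\min\big\{(K/M)^{1/(\beta s)},\ (T/K)^{1/(1+s)}\big\}\Big),\qquad s=\sum_{b=1}^B(2-\beta)^{-b}.$$
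*For uniform noise, $s=B$.*

*(ii) If $\beta=2$ and $M\le K/(16(B+1))$, then for every $\sigma$ the optimal smoothed regret is*
$$\widetilde\Theta\Big(K\min\big\{\sigma^{-2^B/(2^B-1)},\ (T/K)^{\alpha}\big\}\Big),$$
*which does not depend on $M$.*

*Proof.* In case (ii), $\Psi(\varepsilon)=\max\{\varepsilon,\sigma\}^{-2}$. In case (i), $\Psi(\varepsilon)$ is within a factor $\sigma^{-2}$ of $\max\{\varepsilon,(M/K)^{1/\beta}\}^{-(2-\beta)}$ on $(0,1]$. In both cases Lemma A.2 evaluates $V$, and Theorems 1 and 2 apply.

It remains to prove the lower bound in (i) when $M>K/(16(B+1))$. Since $s\ge B$, the stated expression is then $O(K)$. Lemma 3.1 gives $\Omega(K)$ when applied to all arms with $\delta=1/8$, $t=\lfloor K/2\rfloor$ and $\mathcal E_i=\{N_i(t)=0\}$. $\square$

For every $\beta$ we have $\max\{\varepsilon,\sigma\}^{-2}\le\Psi(\varepsilon)\le\varepsilon^{-2}$. So Lemma A.2 also shows that $V$ equals the worst-case rate $K^{1-\alpha}T^\alpha$ whenever $\sigma\le(K/T)^{1-\alpha}$.

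### 4.1 Algorithm

Fix $1=\varepsilon_0\ge\dots\ge\varepsilon_B>0$ such that every term in (2) is at most $2V$. Each stored arm $i$ has a confidence interval $[L_i,U_i]$ and a *width* $w_i\ge U_i-L_i$. The only statistic carried between passes is $\ell$, the largest lower confidence bound seen so far. The algorithm halts whenever the $T$ trials are used up.

> **Algorithm 1 (Lazy Elimination).** Set $\ell\leftarrow0$. For $b=1,\dots,B$:
>
> 1. Empty the memory.
> 2. Repeat $K$ times:
>    - While $M$ arms are stored: if the largest width exceeds $\varepsilon_b$, refine a widest arm; otherwise *evict* an arm with smallest $L_i$.
>    - Read the next arm $i$ and set $(L_i,U_i,w_i)\leftarrow(0,1,1)$.
> 3. While the largest width exceeds $\varepsilon_b$, refine a widest arm.
>
> After pass $B$, play a stored arm with largest $L_i$ in all remaining trials.
>
> **To refine arm $i$:**
>
> 1. Set $w_i\leftarrow w_i/2$. Play the arm $\lceil8w_i^{-2}\ln T\rceil$ times, and let $\hat\mu$ be the average of these rewards.
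> 2. Set $U_i\leftarrow\hat\mu+w_i/2$, $\ L_i\leftarrow\max\{L_i,\hat\mu-w_i/2\}$ and $\ell\leftarrow\max\{\ell,L_i\}$.
> 3. Keep one stored arm with largest $L_j$, and *eliminate* every other stored arm $j$ with $U_j<\ell$.

We call the refinements in Step 2 of a pass *forced*, and those in Step 3 *closing*.

### 4.2 Analysis of the Regret

Fix an order of the arms. Call an arm *$\varepsilon$-crowded* if, for some prefix of the stream, it is one of at least $M$ arms in that prefix whose means are within $\varepsilon$ of the prefix's largest mean. The following lemma is where the memory size enters the bound.

**Lemma 4.1.** *Under the hypotheses of Theorem 2, for every fixed order and every $\varepsilon\ge T^{-1/2}$, the expected number of $\varepsilon$-crowded arms is $O(K\varepsilon^2\Psi(\varepsilon)\log^3T)$.*

We prove it in Section 4.3. By Hoeffding's inequality, each refinement has $|\hat\mu-\mu_i|\le w_i/2$ except with probability $2T^{-4}$. There are at most $T$ refinements, so failures contribute $O(1)$ to the expected regret. From now on we assume that none occurs. Then every interval contains its mean, and $\ell\le\mu^*$.

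**Claim 4.2.** *Consider a moment between operations in pass $b$ at which the memory is nonempty. Let $w$ be the largest stored width, $\bar w=\max\{w,\varepsilon_b\}$, and $\lambda$ the largest stored $L_j$.*

*(a) Every arm read so far in this pass has mean at most $\ell+\bar w$. If an optimal arm has been read in this pass, then $\lambda\ge\mu^*-\bar w$.*

*(b) Every stored arm has mean at least $\lambda-w$. If two or more arms are stored, each has mean at least $\ell-w$.*

*Proof.* Within a pass, $\lambda$ never decreases, and $\lambda\le\ell$. A stored arm has mean at most $\lambda+w$, and an evicted arm has mean at most $\lambda+\varepsilon_b$. An eliminated arm has mean below $\ell$, so it is not optimal. This proves (a).

For (b), observe that at most one stored arm has $U_j<\ell$, and such an arm has $L_j=\lambda$. This holds after every refinement, and reading and evicting preserve it. Any arm with $U_j\ge\ell$ has $L_j\ge\ell-w\ge\lambda-w$. The exceptional arm has $L_j=\lambda$, which is at least $\ell-w$ if another arm is stored. $\square$

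*Proof of Theorem 2.* By Claim 4.2(a), pass $b$ ends with $\ell\ge\lambda\ge\mu^*-\varepsilon_b$. So the trials after pass $B$ cost at most $T\varepsilon_B\le2V$. Also, $\ell\ge\mu^*-\varepsilon_{b-1}$ throughout pass $b$, including $b=1$.

Every $w\in[\varepsilon_B,1]$ lies in some interval $[\varepsilon_j,\varepsilon_{j-1}]$, and hence
$$Kw\Psi(w)\le K\varepsilon_{j-1}\Psi(\varepsilon_j)\le2V.\tag{7}$$

An arm of width $w<1$ has been played at least $w^{-2}$ times. So refinements start from only $O(\log T)$ different widths, all at least $T^{-1/2}$. Fix a pass $b$ and such a width $w>\varepsilon_b$. Each arm is refined from width $w$ at most once in this pass, using $O(w^{-2}\log T)$ trials.

*Forced refinements.* By Claim 4.2, all $M$ stored arms have mean at least $\ell-w$, and no arm read so far in the pass has mean above $\ell+w$. The refined arm is therefore $2w$-crowded, and its gap to $\mu^*$ is at most $\varepsilon_{b-1}+w$. By Lemma 4.1, the expected regret of these refinements is
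$$O\big(K\Psi(w)(\varepsilon_{b-1}+w)\log^4T\big)=O(V\log^4T).$$
Here we used $\Psi(2w)\le\Psi(w)\le\Psi(\varepsilon_b)$ and (7).

*Closing refinements.* All arms have been read, so the refined arm has gap at most $2w$ by Claim 4.2. Condition on the means other than $\mu_i$. Arm $i$ has gap in $(0,2w]$ only if $\mu_i$ falls in a fixed interval of length $2w$, which has probability at most $\min\{1,4w/\sigma\}$. The expected regret of these refinements is thus
$$O\Big(\frac{K\log T}{\max\{w,\sigma\}}\Big)=O(V\log T),$$
by (7) applied to $\max\{w,\sigma\}$.

Summing over $B$ passes and $O(\log T)$ widths proves the theorem. $\square$

### 4.3 Proof of Lemma 4.1

If $\varepsilon\ge\sigma$, then $K\varepsilon^2\Psi(\varepsilon)=K$ and there is nothing to prove. Otherwise put
$$\eta=\varepsilon/\sigma,\qquad\rho=\max\{\eta^\beta,\ M/K\}\le1,\qquad D=K\eta^2\rho^{1-2/\beta}.$$
By the definition of $\Psi$, we have $D=K\varepsilon^2\Psi(\varepsilon)$.

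**Step 1: reducing to fixed prefixes.** Consider the windows $J_y=(y,y+2\varepsilon]$ with $y\in\varepsilon\mathbb Z$ that meet $[0,1]$. There are at most $4\sqrt T$ of them. Each point lies in at most two windows, and each interval $[v-\varepsilon,v]$ with $v\in[0,1]$ lies inside some window.

Let $G_i$ be the tail function of $\mu_i$, and set
$$g_{iy}=G_i(y+2\varepsilon),\qquad p_{iy}=\Pr(\mu_i\in J_y),\qquad\Lambda=3\ln T.$$
Let $I_y$ be the shortest prefix on which the $g_{iy}$ sum to more than $\Lambda$, or the whole stream if there is no such prefix. In both cases $\sum_{i\in I_y}g_{iy}\le\Lambda+1$.

In the first case, some arm of $I_y$ has mean above $y+2\varepsilon$, except with probability $e^{-\Lambda}$. So, outside an event of probability $4T^{-5/2}$, for every $y$, each prefix whose largest mean lies in $J_y$ is contained in $I_y$. The exceptional event contributes at most $4KT^{-5/2}=O(D)$ to the expectation.

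Outside that event, the number of crowded arms is at most $\sum_yY_y\mathbf 1\{Y_y\ge M\}$, where $Y_y=|\{i\in I_y:\mu_i\in J_y\}|$. The variable $Y_y$ is a sum of independent indicators with mean $W_y=\sum_{i\in I_y}p_{iy}$. Its third factorial moment is therefore at most $W_y^3$. Since $M\ge3$,
$$\mathbb E\big[Y_y\mathbf 1\{Y_y\ge M\}\big]\le\min\Big\{W_y,\ \frac{W_y^3}{(M-1)(M-2)}\Big\}\le5\varphi(W_y),$$
where $\varphi(W)=\min\{W,W^3/M^2\}$.

Call the pair $(i,y)$ *light* if $g_{iy}\le\rho$, and *heavy* otherwise. Split $W_y=W_y'+W_y''$ into its light and heavy terms. Because $\varphi(W'+W'')\le8\varphi(W')+8\varphi(W'')$, we can treat the two parts separately.

**Step 2: using smoothness.** Let $\bar g_{iy}=\max\{g_{iy},\rho\}$. Since $\eta\le\rho^{1/\beta}$, smoothness gives
$$G_i(y)^{1/\beta}\le g_{iy}^{1/\beta}+2\eta\le3\,\bar g_{iy}^{1/\beta}.$$
Together with the mean value theorem for $x\mapsto x^\beta$, this yields
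$$G_i(y)\le9\,\bar g_{iy},\qquad p_{iy}\le2\eta\beta\,G_i(y)^{1-1/\beta}\le12\,\eta\,\bar g_{iy}^{\,1-1/\beta}.\tag{8}$$
The variable $\xi_i=G_i(\mu_i)$ is uniform on $[0,1]$. By (8), $\mu_i\in J_y$ implies $\xi_i\le9\bar g_{iy}$.

**Step 3: light pairs.** If $(i,y)$ is light and $\mu_i\in J_y$, then $\xi_i\le9\rho$. Hence $\sum_yW_y'\le18K\rho$. If $\rho=\eta^\beta$, this equals $18D$, and so $\sum_y\varphi(W_y')=O(D)$.

If instead $\rho=M/K$, then (8) gives $W_y'\le12K\eta\rho^{1-1/\beta}=12M\eta\rho^{-1/\beta}$. Therefore
$$\sum_y\varphi(W_y')\le\big(12\eta\rho^{-1/\beta}\big)^2\sum_yW_y'=O(D).$$

**Step 4: heavy pairs.** With sums taken over the heavy $i\in I_y$, Hölder's inequality and (8) give
$$(W_y'')^3\le\Big(\sum_ig_{iy}\Big)^2\sum_i\frac{p_{iy}^3}{g_{iy}^2}\le144(\Lambda+1)^2\eta^2\sum_ip_{iy}\,g_{iy}^{-2/\beta}.$$
If $(i,y)$ is heavy and $\mu_i\in J_y$, then $g_{iy}\ge\max\{\rho,\xi_i\}/9$. So for each arm $i$,
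$$\sum_{y:\,(i,y)\text{ heavy}}p_{iy}\,g_{iy}^{-2/\beta}\le162\,\mathbb E\big[\max\{\rho,\xi_i\}^{-2/\beta}\big]\le162\,\rho^{1-2/\beta}\,\mathbb E\Big[\frac1{\max\{\rho,\xi_i\}}\Big].$$
The last expectation equals $1+\ln(1/\rho)$, which is $O(\log T)$ since $\rho\ge1/T$. Summing over $i$ gives
$$\sum_y\varphi(W_y'')\le\sum_y(W_y'')^3=O(D\log^3T).\qquad\square$$

## 5 Passes versus Batches

A batched algorithm has unlimited memory and access to all arms. At the start of each batch it fixes how often each arm will be played in that batch, using the rewards of earlier batches. The batch sizes may be adaptive.

**Theorem 4.** *Let $\beta=1$, $\sigma=1/16$, $32\le K\le T$ and $J\ge1$. Every algorithm with $J+1$ batches has smoothed regret*
$$\Omega\Big(J^{-2}K\min\big\{K^{2/J},\ (T/K)^{2/(J+2)}\big\}\Big).$$

For $J=2B$ this is, up to polylogarithmic factors, the regret of Algorithm 1 with $B$ passes and three stored arms. For smaller $J$ both exponents are strictly larger. The reason is that a pass can stop playing an arm as soon as it falls behind, whereas a batch cannot. This ability matters only when the arms are not tied.

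*Proof.* We use the notation of Section 3. Here $X_i$ is uniform on $[0,1/8]$, so $Q(\delta)=8\delta$. Put
$$x=\min\{(K/32)^{2/J},\ (T/K)^{2/(J+2)}\}\ge1,\qquad\delta_j=\tfrac18x^{-j/2},\qquad r_j=\frac1{2\delta_j^2}.$$
Then $KQ(\delta_J)\ge32$ and $T\delta_J\ge Kx/8$. It suffices to show that the smoothed regret is $\Omega(Kx/J^2)$.

Let $N_i^j$ be the number of plays of arm $i$ in the first $j$ batches. Define the *weight* of a family of events $(\mathcal E_i)_{i\le K}$ to be $\frac1K\sum_i\mathbb P_0(\mathcal E_i\mid X_i\le\delta_J)$.

**Case 1: the events $\{N_i^J\le r_J\}$ have weight at least $1/2$.** At most one arm has $N_i(T)>T/2$, so the events $\{N_i(T)>T/2\}$ have weight at most $1/(KQ(\delta_J))\le1/32$. Hence the events $\{N_i^J\le r_J,\ N_i(T)\le T/2\}$ have weight at least $1/4$. They are $(i,r_J)$-local, because the last batch is fixed before its rewards are seen. Lemma 3.1 gives regret $\Omega(T\delta_J)=\Omega(Kx)$.

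**Case 2: the events $\{N_i^J>r_J\}$ have weight at least $1/2$.** Let $\mathcal F_i$ be the event that $X_k\le\delta_J/4$ for some $k\ne i$. It is independent of $X_i$, and it fails with probability at most $e^{-(K-1)Q(\delta_J)/4}<1/4$.

Since $N_i^0=0$, there is a $j<J$ for which the events
$$\mathcal E_i=\mathcal F_i\cap\{N_i^j\le r_j,\ N_i^{j+1}>r_{j+1}\}$$
have weight at least $1/(4J)$. These events are $(i,r_j)$-local. By Claim 3.3 and Jensen's inequality,
$$\frac1K\sum_i\mathbb P_0\big(\mathcal E_i\mid\delta_j/2\le X_i\le\delta_j\big)=\Omega(J^{-2}).$$
The conditioning event has probability $4\delta_j$. When it holds together with $\mathcal E_i$, arm $i$ has gap at least $\delta_j/4$ and is played more than $r_{j+1}$ times. Summing over arms, the expected regret under $\mathbb P_0$ is $\Omega(J^{-2}K\delta_j^2r_{j+1})=\Omega(Kx/J^2)$. $\square$

## 6 Discussion and Conclusion

For $3\le M\le K/(16(B+1))$, the optimal smoothed regret of streaming bandits equals $V$ up to factors polynomial in $B$ and $\log T$. The formula explains when memory is useful. For $\varepsilon\le\sigma$, about $K(\varepsilon/\sigma)^\beta$ arms remain in contention at accuracy $\varepsilon$, and each costs about $\varepsilon^{-2}$ trials. Memory lets the algorithm move on once only $M$ contenders are left.

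With exact ties, the number of contenders never falls to $M$. With $\beta=2$, every scale below $\sigma$ costs the same, so moving on early saves only a logarithmic factor. For $1\le\beta<2$ the finest scale dominates, and memory reduces the regret polynomially.

Several questions remain open. First, our upper bound needs $M\ge3$, and we do not determine the multi-pass smoothed regret with two stored arms. Second, the algorithm uses $\sigma$ and $\beta$ to set its caps, and the price of not knowing them is unclear. Finally, Lemma 4.1 requires the order to be fixed before the noise is drawn. An adversary who sorts the realized means can make nearly every arm crowded, and the optimal regret against such an adversary may be different.

## Appendix A: Auxiliary Calculations

**Lemma A.1.** *There is a sequence $1=\varepsilon_0\ge\dots\ge\varepsilon_B>0$ for which every term in (2) is at least $V/2$.*

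*Proof.* If $V\le2K$, take every $\varepsilon_b=1$. Otherwise we choose $\varepsilon_b\in(0,\varepsilon_{b-1}]$ successively so that $K\varepsilon_{b-1}\Psi(\varepsilon_b)=V/2$.

To see that this is possible, consider the continuous function $\varepsilon\mapsto K\varepsilon_{b-1}\Psi(\varepsilon)$. Its value at $\varepsilon_{b-1}$ is at most $V/2$: it equals $K$ if $b=1$, and it is at most the preceding term if $b>1$. Suppose it stayed below $V/2$ on all of $(0,\varepsilon_{b-1}]$. Since $\Psi$ is bounded, taking $\varepsilon_b=\dots=\varepsilon_B$ small enough would make every term in (2) at most $V/2$, contradicting the definition of $V$.

So $\varepsilon_b$ exists. Finally $T\varepsilon_B>V/2$, since otherwise every term would again be at most $V/2$. $\square$

**Lemma A.2.** *Let $q\in(0,2]$, $\tau\in[0,1]$ and $s=\sum_{b=1}^Bq^{-b}$. If $\Psi(\varepsilon)$ in (2) is replaced by $\max\{\varepsilon,\tau\}^{-q}$, then the infimum equals $Kx$, where*
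$$x=\min\{\tau^{-1/s},\ (T/K)^{1/(1+s)}\}$$
*and $0^{-1/s}=\infty$.*

*Proof.* Let $s_b=\sum_{j=1}^bq^{-j}$, so that $qs_b=1+s_{b-1}$. The choice $\varepsilon_b=x^{-s_b}$ makes the first $B$ terms at most $Kx$. If $x=(T/K)^{1/(1+s)}$, then $T\varepsilon_B=Kx$. Otherwise $\varepsilon_B=\tau$, and $\varepsilon_B$ can be made arbitrarily small without changing the first $B$ terms. So the infimum is at most $Kx$.

Conversely, suppose all terms are at most $Kz$ with $z<x$. Then $z\ge1$ and $z^{-s_b}\ge z^{-s}>\tau$ for all $b$. Induction on $b$ gives $\varepsilon_b\ge z^{-s_b}$. Hence $T\varepsilon_B\ge Tz^{-s}>Kz$, a contradiction. $\square$

**Lemma A.3.** *Let $\nu$ and $\nu'$ be the laws of $m+\sigma Z_i$ and $m+2\delta+\sigma Z_i$. If $\beta<2$ or $\delta\ge\sigma$, then $H^2(\nu,\nu')=O(Q(\delta))$.*

*Proof.* If $\delta\ge\sigma$, then $H^2\le2\le4Q(\delta)$. Otherwise $\beta<2$. Let $h=2\delta/\sigma$, and let $f(z)=(1-|z|)^{(\beta-1)/2}$ on $(-1,1)$ and $f=0$ elsewhere. Then
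$$H^2(\nu,\nu')=\frac\beta2\int\big(f(z)-f(z-h)\big)^2\,dz.$$

Write $u=1-|z|$ and split the integral into three regions.

- Where $u<-2h$, the integrand vanishes.
- The region $|u|\le2h$ has length at most $8h$, and the integrand there is at most $(3h)^{\beta-1}$.
- Where $u>2h$, the mean value theorem bounds the integrand by $h^2(u/2)^{\beta-3}$. This integrates to $O(h^\beta)$ because $\beta<2$.

Thus $H^2(\nu,\nu')=O(h^\beta)=O(Q(\delta))$. $\square$
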